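# Mixtures of Markov Chains from One Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Kumar, and Vassilvitskii showed that a non-degenerate mixture of Markov chains can be reconstructed from its trajectories of length three, and that almost every mixture is non-degenerate. We give a short, self-contained proof of both statements. We write down one linear system in the observed probabilities, and show that the chains are eigenvectors of any matrix that solves it.

## 1 Introduction

A single Markov chain is often too coarse a model for a population whose members behave in different ways. Listeners on a music service, for example, all move among the same genres, but each type of listener has its own transition probabilities. This leads to a *mixture* of $L$ chains on $n$ common states, in which each observed trajectory follows one chain and we are not told which.

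Gupta, Kumar, and Vassilvitskii [2] proved that three consecutive states are enough to separate the chains. Their result has two parts. A mixture that is *well-distributed* can be recovered uniquely and efficiently from its distribution of 3-trails [2, Section 4]. When $n\ge 2L$, almost every mixture is well-distributed [2, Theorem 6].

Their reconstruction factors one matrix for each state, which introduces $2n$ unknown changes of basis. A co-kernel computation reduces these to a single unknown matrix, a diagonalization finds that matrix up to scaling, and a final step finds the scaling. Spaeh and Tsourakakis [8] extend this argument to certain disconnected chains, keeping its four stages and adding others. These are the only proofs of the result that we know. Identification of Markov mixtures from short trajectories is also studied in econometrics [4, 5].

The first part of the result needs a hypothesis that [2] leaves implicit. Its diagonalization requires the ratios $s^\ell_2/s^\ell_1$ of starting probabilities to differ from chain to chain. This is noted in [8], where distinct ratios are assumed for every pair of states. We assume only that no two chains have the same starting distribution, which is weaker than either condition. We also show that the statement is false if this assumption is dropped.

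Some of our ingredients are borrowed. The non-degeneracy condition, the factorization of the 3-trail probabilities, and the use of 2-trails to fix the scale come from [2]. Separating components by the eigenvalues of a randomly weighted matrix is familiar from Jennrich's algorithm and its descendants [1, 3, 7]. Large matrices whose rank adds over the components of a tensor are used for tensor decomposition in [6].

**Our contributions.** Our proof never factors the observations, so it has no changes of basis to track or undo.

(i) We replace the four stages of [2] by one lemma about the equation $(I-K)A=KB$, where $A$ and $B$ are tables of the observed probabilities. Every chain is an eigenvector of every solution $K$. Splitting the 2-trail distribution into eigenvectors of $K$ therefore returns the chains, already correctly scaled.

(ii) We prove that almost all mixtures are well-distributed using random walks on a cycle, which handle every $n\ge 2L$ at once.

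We use only elementary linear algebra and the fact that a non-zero polynomial vanishes on a set of measure zero.

**Organization.** Section 2 sets up notation, and Section 3 states the hypotheses. Section 4 gives the algorithm and proves the reconstruction theorem. Section 5 shows that the hypotheses hold almost everywhere, and that the one on starting distributions cannot be removed.

## 2 Preliminaries

A *mixture* $(\mathcal M,\mathcal S)$ on $[n]=\{1,\dots,n\}$ consists of $n\times n$ stochastic matrices $M^1,\dots,M^L$ and positive vectors $s^1,\dots,s^L\in\mathbb R^n$ with $\sum_{\ell,i}s^\ell_i=1$. A trail starts at state $i$ in chain $\ell$ with probability $s_i^\ell$, and then moves according to $M^\ell$. The 3-trail $i\to j\to k$ has probability

$$O(i,j,k)=\sum_\ell s^\ell_i\,M^\ell(i,j)\,M^\ell(j,k).$$

**Definition 1** (Reconstruction). *Given $L$ and the exact values of $O$, find $(\mathcal M,\mathcal S)$ up to the order of the chains.*

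We work with column vectors in $\mathbb R^{n^2}$, whose coordinates are indexed by *steps* $(i,j)\in[n]^2$. The *flow* of chain $\ell$ is the non-zero vector

$$w^\ell(i,j)=s^\ell_i\,M^\ell(i,j).$$

It suffices to find the flows, since $s^\ell_i=\sum_j w^\ell(i,j)$ and $M^\ell(i,j)=w^\ell(i,j)/s^\ell_i$. Their sum $w=\sum_\ell w^\ell$ is the distribution of 2-trails. It is known, because $w(i,j)=\sum_k O(i,j,k)$. In terms of flows,

$$O(i,j,k)=\sum_\ell \frac{w^\ell(i,j)\,w^\ell(j,k)}{s^\ell_j}.\tag{1}$$

Let $p^\ell_j\in\mathbb R^{n^2}$ agree with $w^\ell$ on the steps that enter $j$ and be zero elsewhere. Define $q^\ell_j$ in the same way from the steps that leave $j$. Every step enters one state and leaves one state, so for each $\ell$,

$$\sum_j p^\ell_j=w^\ell=\sum_j q^\ell_j.\tag{2}$$

## 3 Conditions for unique reconstruction

The first condition says that (2) accounts for all linear relations among the $p^\ell_j$ and $q^\ell_j$.

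**Definition 2** (Well-distributed [2]). *A mixture is* well-distributed *if*

$$\sum_{\ell,j}a^\ell_j\,p^\ell_j=\sum_{\ell,j}b^\ell_j\,q^\ell_j\tag{3}$$

*holds only when there are scalars $c^1,\dots,c^L$ with $a^\ell_j=b^\ell_j=c^\ell$ for all $\ell$ and $j$.*

This is exactly Definition 3 of [2]. The matrix $\mathcal A(\mathcal P,\mathcal Q)$ used there has rows $p^\ell_j$ and $-q^\ell_j$, so its co-kernel is the space of solutions of (3).

Let $U$ be the span of the $2nL$ vectors $p^\ell_j$ and $q^\ell_j$. By (2) we always have $\dim U\le(2n-1)L$, and equality holds if and only if the mixture is well-distributed.

The second condition concerns $\mathcal S$ alone. Write $\sigma_\ell=\sum_j s^\ell_j$.

**Definition 3** (Distinct starts). *A mixture has* distinct starts *if the $L$ starting distributions $s^\ell/\sigma_\ell$ are pairwise different.*

## 4 Reconstruction algorithm

Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[1,2]$. Define $n^2\times n^2$ matrices $A$ and $B$ by

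$$A\big((i,j),(j,k)\big)=O(i,j,k),\qquad B\big((j,k),(i,j)\big)=O(i,j,k)/\theta_j,$$

with all other entries zero. Thus $A$ is the joint distribution of the first and second steps, and $B$ is its transpose, reweighted by the middle state. The algorithm has two steps.

(i) *Linear system:* Find any matrix $K$ with $(I-K)A=KB$.

(ii) *Eigenvector splitting:* Write $w$ as a sum of eigenvectors of $K$ with distinct eigenvalues, and output the summands as the flows.

### 4.1 Linear system

Entry by entry, (1) says that

$$A=\sum_{\ell,j}\frac{p^\ell_j\,(q^\ell_j)^\top}{s^\ell_j},\qquad B=\sum_{\ell,j}\frac{q^\ell_j\,(p^\ell_j)^\top}{\theta_j s^\ell_j}.\tag{4}$$

Write $\tau_\ell=\sum_j\theta_j s^\ell_j$.

**Lemma 4** (Flows are eigenvectors). *For a well-distributed mixture and any positive $\theta$, the system $(I-K)A=KB$ has a solution. Every solution satisfies*

$$Kw^\ell=\frac{\tau_\ell}{\sigma_\ell+\tau_\ell}\,w^\ell\qquad\text{for all }\ell.$$

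*Proof.* By (4), the system reads

$$\sum_{\ell,j}\frac{(I-K)p^\ell_j}{s^\ell_j}\,(q^\ell_j)^\top=\sum_{\ell,j}\frac{Kq^\ell_j}{\theta_j s^\ell_j}\,(p^\ell_j)^\top.$$

Each row of this equation is a relation of the form (3). Applying Definition 2 and (2) row by row, we see that $K$ is a solution if and only if there are vectors $v^1,\dots,v^L$ with

$$(I-K)p^\ell_j=s^\ell_j\,v^\ell\quad\text{and}\quad Kq^\ell_j=\theta_j s^\ell_j\,v^\ell\qquad\text{for all }\ell,j.\tag{5}$$

Summing (5) over $j$ gives $(I-K)w^\ell=\sigma_\ell v^\ell$ and $Kw^\ell=\tau_\ell v^\ell$. Adding these gives $v^\ell=w^\ell/(\sigma_\ell+\tau_\ell)$, and the formula for $Kw^\ell$ follows.

For existence, take these $v^\ell$ and read (5) as prescribing $Kp^\ell_j$ and $Kq^\ell_j$. The prescription sends the two sums in (2) to $w^\ell-\sigma_\ell v^\ell$ and $\tau_\ell v^\ell$, which are equal. Since (2) generates all relations among the $p^\ell_j$ and $q^\ell_j$, it defines a linear map on $U$. Any linear extension to $\mathbb R^{n^2}$ is a solution. $\square$

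### 4.2 Eigenvector splitting

**Theorem 5** (Reconstruction). *Let $(\mathcal M,\mathcal S)$ be a well-distributed mixture of $L$ chains with distinct starts. With probability 1, the algorithm outputs its flows. Moreover, up to the order of the chains, no other mixture of at most $L$ chains has the same distribution of 3-trails.*

*Proof.* The eigenvalues that Lemma 4 assigns to chains $\ell\ne m$ coincide only if $\tau_\ell/\sigma_\ell=\tau_m/\sigma_m$. This means that $\theta$ is orthogonal to the non-zero vector $s^\ell/\sigma_\ell-s^m/\sigma_m$, which has probability 0. So with probability 1,

$$w=w^1+\dots+w^L$$

expresses $w$ as a sum of eigenvectors of $K$ with distinct eigenvalues. Eigenspaces are linearly independent, so this is the only such expression, and step (ii) returns it.

For uniqueness, fix such $\theta$ and $K$. Suppose that a second mixture, with $L'\le L$ chains, has the same $O$, and hence the same $A$, $B$, and $w$. In the first mixture the $p^\ell_j$ are linearly independent, and so are the $q^\ell_j$: set $b=0$ or $a=0$ in (3). By (4), the columns of $A$ and $B$ together therefore span $U$, which has dimension $(2n-1)L$. These columns also lie in the space $U'$ of the second mixture, which has dimension at most $(2n-1)L'$. Hence $L'=L$ and the second mixture is well-distributed.

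By Lemma 4, its $L$ flows are also eigenvectors of $K$ that sum to $w$. Since $w$ has non-zero components in $L$ different eigenspaces, these flows must be those components, namely $w^1,\dots,w^L$. $\square$

The following remarks concern implementation and are not used in the proofs.

*Running time.* The system is $K(A+B)=A$, so we may take $K=A(A+B)^+$, where $+$ denotes the pseudoinverse. The algorithm then consists of one pseudoinverse and one eigenvector computation of order $n^2$. It runs in polynomial time in the exact-arithmetic setting of [2].

One can also avoid forming $K$. All solutions agree on the flows, so the flows lie in the column space of $A+B$. For $x$ in their span, $Kx=Ag$ for any $g$ with $(A+B)g=x$. The matrix $A+B$ has at most $2n^3$ non-zero entries and rank below $2nL$, so conjugate gradients on the normal equations finds $g$ in $O(n^4L)$ operations. The vectors $w,Kw,\dots,K^{L-1}w$ form a basis for the span of the flows, so $L$ such solves reduce step (ii) to an $L\times L$ eigenproblem. The total of $O(n^4L^2)$ matches the cost of dense elimination on the $2nL\times n^2$ matrix of [2].

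*Randomness.* For a deterministic algorithm, try $\theta_j=t^{j-1}$ for $t=1,2,\dots$, and stop when step (ii) gives $L$ summands. A pair of chains collides only at the roots of a non-zero polynomial in $t$ of degree less than $n$. So at most $(n-1)\binom L2$ trials fail.

## 5 Analysis

As in [2], we exhibit one well-distributed mixture in which no two chains share a step, and then apply a polynomial argument. Our example is the classical packing of Hamiltonian cycles into the complete bipartite graph. The connection between the relations (3) and bipartite connectivity is made in [8].

**Lemma 6** (Walks on a cycle). *If $n\ge2L$, then for every $\mathcal S$ there is an $\mathcal M$ such that $(\mathcal M,\mathcal S)$ is well-distributed.*

*Proof.* Read the states modulo $n$. Let chain $\ell$ move from $i$ to $i+2\ell-1$ or to $i+2\ell$, each with probability $1/2$. The displacements $1,\dots,2L$ are distinct modulo $n$, so no two chains share a step. At the two steps that chain $\ell$ can take from $i$, equation (3) therefore gives

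$$a^\ell_{i+2\ell-1}=b^\ell_i=a^\ell_{i+2\ell}.$$

Letting $i$ run around the cycle shows that, for each $\ell$, all the $a^\ell_j$ and $b^\ell_j$ are equal. $\square$

**Theorem 7** (Almost all mixtures can be reconstructed). *Let $n\ge2L$. For every $\mathcal S$, the mixture $(\mathcal M,\mathcal S)$ is well-distributed for Lebesgue-almost every $\mathcal M$. Consequently, almost every mixture satisfies both hypotheses of Theorem 5.*

*Proof.* Form the matrix with rows $p^\ell_j$ and $q^\ell_j$. For the mixture of Lemma 6, some minor $h$ of order $(2n-1)L$ is non-zero. With $\mathcal S$ fixed, $h$ is thus a non-zero polynomial in the free entries of $\mathcal M$, say the first $n-1$ entries of each row. So $h\ne0$ almost everywhere, and wherever $h\neq 0$ we have $\dim U=(2n-1)L$.

If chains $\ell\ne m$ have the same starting distribution, then $s^\ell_1s^m_2=s^\ell_2s^m_1$. This holds only on a null set of $\mathcal S$, so Fubini's theorem gives the last claim. $\square$

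The same $h$ is a non-zero polynomial in the $n^2L$ entries of the flows, regarded as unconstrained variables. This gives the statement in the coordinates $\mathcal P$ of [2, Theorem 6].

Finally, we show that the hypothesis of distinct starts is needed.

**Proposition 8** (Equal starts). *Suppose that chains 1 and 2 have the same starting distribution, and that all entries of $M^1$ and $M^2$ are positive. Then infinitely many mixtures of $L$ chains have the same distribution of 3-trails as $(\mathcal M,\mathcal S)$.*

*Proof.* Put $s=s^1+s^2$. There are $t>0$ and matrices $N$ and $\Delta$ such that

$$s^1=\frac{s}{1+t^2},\qquad s^2=\frac{t^2s}{1+t^2},\qquad M^1=N+t\Delta,\qquad M^2=N-\Delta/t.$$

Indeed, the first two equations determine $t$, and then $\Delta=(M^1-M^2)/(t+1/t)$ and $N=M^1-t\Delta$. The two chains together contribute

$$s_i\big(N(i,j)N(j,k)+\Delta(i,j)\Delta(j,k)\big)$$

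to $O(i,j,k)$, since the cross terms cancel. Now vary $t$ slightly, keeping $s$, $N$, and $\Delta$ fixed. The rows of $\Delta$ sum to zero, so $M^1$ and $M^2$ remain positive and stochastic. The vector $s^1$ takes infinitely many values, while $O$ does not change. $\square$

Take $L\ge2$, $n\ge2L$, and $s^\ell_i=1/(nL)$ for all $\ell$ and $i$. By Theorem 7, almost every $\mathcal M$ has positive entries and gives a well-distributed mixture. By Proposition 8, none of these mixtures is determined by its 3-trails.

## 6 Conclusions

The reconstruction theorem of [2] follows from applying the definition of well-distributedness to the rows of one matrix equation and summing over the states. The argument also identifies the right condition on starting probabilities: a well-distributed mixture with positive transition probabilities is determined by its 3-trails if and only if it has distinct starts. Like the analysis in [2], ours assumes that $O$ is known exactly. We have not studied the algorithm on sampled data, and its stability under noise remains open.
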